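# Network Symmetries in Randomly Projected Personalized Federated Learning: Sharp Thresholds for the Projection Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The `lp-proj` method of Han, Li, Lin and Zhang (2024) couples the clients of a federation only through a fixed random projection of their parameters. A ReLU network has many parameter vectors, since its hidden neurons can be permuted and rescaled. We ask how large the projection dimension $m$ must be before agreement of the projections restricts the functions that clients learn. For networks with $H$ distinct hidden neurons, nonzero biases and bounded spectral norms, the threshold is $H$, up to two values. If $m\le H-2$, then with high probability equivalent copies of one network realize every point of $\mathbb R^m$. If $m\ge H+1$, they realize a null set. Beyond the threshold, bounded symmetries still shrink the projection by the factor $H^{-(1+o(1))H/(m-H)}$, until a second transition at $m\asymp H\log H$. In two of the original experimental configurations, with probability above $0.997$, a client's objective without weight decay does not depend on the global model, whatever the data.

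**Keywords:** personalized federated learning, random projection, neural network symmetry, phase transition, second moment method

## 1. Introduction

Many personalized federated learning methods let each client keep its own model and penalize its distance to a shared reference (C. T. Dinh et al., 2020; Li et al., 2021). Han et al. (2024) measure this distance after a random projection $P\in\mathbb R^{m\times d}$ that is drawn once. Their method, `lp-proj`, sends only $m$ numbers per message. Its reported accuracy is almost insensitive to $m$, and under several attacks to the fraction of malicious clients.

For linear models, matching $m$ projected coordinates imposes $m$ constraints on the predictor. A client that trains a neural network has another option: it can change its projection by permuting and rescaling neurons, without changing a single prediction. This raises the following question:

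*How large must the projection dimension be before agreement of the projected parameters constrains the functions that the clients learn?*

We show that the answer is governed by the number $H$ of hidden neurons. There are three regimes.

For $m\le H-2$, the penalty can be removed exactly. Under explicit conditions on its weights, a network can with high probability match every global model at no cost in loss. It can even be moved into the kernel of $P$ by a permutation and by rescaling factors within $1\pm C/H$. Both statements fail for $m\ge H+1$. Below $H/2$, the penalty can be removed for any continuous loss that depends only on the predictions.

For $H<m\ll H\log H$, a vanishing fraction of the square penalty survives. Once $m-H\to\infty$, this fraction is $H^{-(2+o(1))H/(m-H)}$. The scale of each neuron cancels one projected coordinate, and its position contributes $\log H$ nats of accuracy on the others.

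For $m\sim(H\log H)/R$ and neurons of equal norm, the surviving fraction converges to the root $D\in(0,1)$ of $D-1-\log D=2R$. The penalty has its full strength only when $m\gg H\log H$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results, and Section 5 applies them to the architectures of Han et al. (2024). Section 6 covers weight decay, other activations and unbounded spectral norms. All proofs are in the appendices.

## 2. Related Work

We discuss three lines of work: network symmetries, random subspaces, and vector balancing.

### 2.1 Network Symmetries

In federated learning, permutation symmetry is known as an obstacle to weight averaging, which Wang et al. (2020) address by matching neurons. L. Dinh et al. (2017) used rescaling to show that common measures of sharpness are not properties of the learned function. Our question is in the same spirit.

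Random projections of weights also serve as watermarks (Uchida et al., 2017). Function-preserving changes can erase such marks (Yan et al., 2023) or carry messages of their own (Fernandez et al., 2024). We determine when symmetries can force a given random projection to take a prescribed value.

### 2.2 Random Subspaces

Gordon (1988) showed that a random subspace misses a subset of the sphere when its codimension sufficiently exceeds the squared Gaussian width. The converse holds for convex cones (Amelunxen et al., 2014). Larsen et al. (2022) and Cheng et al. (2026) apply this theory to sets of low loss.

Symmetry orbits are not convex, and the width gives the wrong threshold for them. By Sudakov's inequality and Lemma 5 below, their squared width is at least of order $H\log H$, whereas intersections stop at codimension $H$. We use Wendel's (1962) theorem and the classical energy method for projections (Kaufman, 1968; Mattila, 1995).

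### 2.3 Vector Balancing

For $m=o(n)$, the projected cube $\{\pm1\}^n$ comes within relative distance about $2^{-n/m}$ of the origin (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). Similar second moment arguments treat sparse regression codes (Venkataramanan et al., 2014). These results exploit a product structure. For arbitrary finite sets, the union bound gives a lower bound on the distance (Vu et al., 2015). The proof of Theorem 11 attains the union bound exponent using only a bound on the mass of small balls.

## 3. Problem Formulation

In this section, we recall the objective and define the symmetries.

### 3.1 The Objective

With client losses $f_k$, a weight $\lambda>0$ and an exponent $p\ge1$, `lp-proj` minimizes $\frac1N\sum_{k=1}^NF_k(w)$ over global models $w\in\mathbb R^m$, where

$$F_k(w)=\inf_{x\in\mathbb R^d}\Big\{f_k(x)+\frac{\lambda}{p}\|w-Px\|_p^p\Big\}.\tag{1}$$

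We take $P=\Gamma/\sqrt d$, where $\Gamma$ has independent standard Gaussian entries. Losses and networks are fixed before $P$ is drawn. Unmarked vector norms are Euclidean.

Han et al. (2024) write $d_{\rm sub}$ for $m$ and normalize the rows of $P$. This multiplies $P$ on the left by a diagonal matrix whose entries are $1+o(1)$ with high probability. It affects none of the statements in Section 4. In Section 6 it multiplies $w$ by the same matrix.

### 3.2 Equivalent Networks

Consider a fully connected ReLU network with hidden widths $h_1,\dots,h_L$, and put $H=\sum_{l=1}^Lh_l$. Its parameter vector is $x=(A_1,\dots,A_{L+1})$. The matrix $A_l\in\mathbb R^{h_l\times(h_{l-1}+1)}$ has the biases as its last column.

Let $\mathcal S$ be the group of layerwise permutations $\pi=(\pi_1,\dots,\pi_L)$, with permutation matrices $\Pi_l$. Then

$$(H/(eL))^H\le|\mathcal S|\le H^H.\tag{2}$$

**Definition 1 (Orbits)** *For $\pi\in\mathcal S$ and $s=(s_1,\dots,s_L)\in\mathbb R^H$, let $M_l=\operatorname{diag}(e^{s_l})\Pi_l$, and let $M_0$ and $M_{L+1}$ be identity matrices. The network $x_{\pi,s}$ has layers $M_lA_l\operatorname{diag}(M_{l-1}^{-1},1)$. The orbit $\mathcal O(x)$ consists of all $x_{\pi,s}$, and $\mathcal O_\delta(x)$ of those with $\|s\|_\infty\le\delta$. A loss is symmetric if it is constant on every orbit.*

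All networks in $\mathcal O(x)$ compute the same function, so every loss that depends only on the predictions is symmetric. For a symmetric loss and any $x$,

$$\inf f_k\le F_k(w)\le f_k(x)+\frac\lambda p\inf_{y\in\mathcal O(x)}\|w-Py\|_p^p.\tag{3}$$

We therefore study the projected orbit $P\mathcal O(x)$. The case to keep in mind is that $x$ is the result of purely local training.

## 4. Theoretical Analysis

Section 4.1 gives a bound for arbitrary networks. Section 4.2 locates the exact threshold, and Section 4.3 describes what happens beyond it.

### 4.1 Collapse to Local Training

For a hidden neuron $v$, define $u_v\in\mathbb R^d$ by keeping some coordinates of $x$ and setting the rest to zero. If $v$ is in the first layer, keep its row of $A_1$. Otherwise keep only its bias. The next lemma reduces surjectivity to a linear condition.

**Lemma 2** *Suppose that the vectors $Pu_v$ span $\mathbb R^m$ and that $\sum_vt_v^*Pu_v=0$ for some $t^*$ with positive entries. Then $P\mathcal O(x)=\mathbb R^m$.*

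Write $q(H,m)=\mathbb P(\operatorname{Bin}(H-1,1/2)\ge m)$. For $m\le H/2$, Hoeffding's inequality gives $q(H,m)\ge1-e^{-(H-2m)^2/(2H)}$.

**Theorem 3** *If all hidden biases of $x$ are nonzero, then $P\mathcal O(x)=\mathbb R^m$ with probability at least $q(H,m)$.*

**Corollary 4** *Let $f_k$ be continuous, symmetric and bounded below. With probability at least $q(H,m)$, we have $F_k(w)=\inf f_k$ for all $w$, $\lambda$ and $p$.*

On this event, every solution of the inner problem in (1) minimizes the local loss, whatever the server sends.

The non-convex analysis of Han et al. (2024) assumes that the loss depends on $x$ only through $Px$ (their Assumption 6). A symmetric loss of that form is constant as soon as one orbit projects onto $\mathbb R^m$.

### 4.2 The Exact Threshold

Theorem 3 uses no permutations and may require large rescalings. Permutations double its range and allow very small rescalings. Fix $0<\kappa\le1\le K$ and the depth $L$. Positive constants $c,C$ depend only on these and may change from line to line.

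**Assumption 1 (Distinct neurons)** *For each $l\le L$, the rows of $A_l$ have norms in $[\kappa,K]$ and pairwise distances at least $\kappa$. Moreover, $\|A_{L+1}\|_F\le K\sqrt H$.*

**Assumption 2 (Bounded spectral norms)** *For each $l\le L+1$, $\|A_l\|_{\rm op}\le K$.*

Both assumptions can be checked from the weights, and the first gives $\|x\|^2\asymp H$. They hold with high probability for Gaussian layers with entry variance $2/(h_{l-1}+1)$, when $h_0,\dots,h_L$ are comparable and $h_{L+1}=O(H)$. They persist, with new constants, under changes of bounded spectral norm that move each row by at most $\kappa/4$.

Let $y$ and $y'$ be independent copies of $x_{\pi,s}$, with $\pi$ uniform on $\mathcal S$ and $s$ independently uniform on $[-\delta,\delta]^H$. Put

$$\rho=\frac{\langle y,y'\rangle}{\|y\|\|y'\|},\qquad\tau=\sqrt{1-\rho^2}.$$

The next two lemmas control nearly parallel pairs and typical pairs, respectively.

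**Lemma 5 (Small balls)** *Under Assumption 1, there is a constant $\delta_0\in(0,1)$ such that for $0\le\delta\le\delta_0$, $t>0$ and $z\in\mathbb R^d$,*

$$\mathbb P(\|y-z\|\le t\sqrt H)\le C^HH^{-H+Ct^2H}\min\{1,t/\delta\}^H,\tag{4}$$

$$\mathbb P(\tau\le t)\le C^HH^{-H+Ct^2H}\min\{1,t/\delta\}^{H-1}.\tag{5}$$

*The minimum is read as $1$ when $\delta=0$.*

**Lemma 6 (Small overlaps)** *Under Assumptions 1 and 2, there is a constant $c_1>0$ with the following property. If $\delta\le\delta_0$, $0<u\le1$, $0\le\beta\le1$ and $0\le b\le c_1H\log(1+uH)/u$, then*

$$\mathbb E\big[e^{b\rho^2+\beta H|\rho|};\,|\rho|\le u\big]\le1+C(b/H^2+\beta).$$

Together they let us solve up to $H-2$ equations exactly while placing the remaining coordinates in a very small set. Let $\gamma$ denote standard Gaussian measure.

**Proposition 7** *Suppose that Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. Split $\Gamma$ into blocks $\Gamma'$ and $\Gamma''$ with $r$ and $n$ rows, where $r\le H-2$ and $m=r+n=o(H\log H)$. Let $\Omega\subset\mathbb R^n$ be compact with $\gamma(\Omega)\ge H^{-(1-\eta)H}$. Assume that either $\Omega$ lies in the centered ball of radius $\sqrt{\beta H}$ with $\beta\le1$, or $\Omega$ is convex and symmetric about the origin, in which case set $\beta=0$.*

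*For large $H$, with probability at least $1-C_\eta(m/H^2+\beta)-e^{-H}$, some $y\in\mathcal O_{\delta_0}(x)$ satisfies*

$$\Gamma'y=0,\qquad\Gamma''y/\|y\|\in\Omega.$$

*If $n=0$, then $\delta_0$ can be replaced by $C/H$.*

We can now state the main result.

**Theorem 8**

*(a) Suppose that $h_1\ge\kappa H$, that all hidden biases are nonzero, and that $A_1$ satisfies the conditions placed on it by Assumptions 1 and 2. If $m\le H-2$, then $P\mathcal O(x)=\mathbb R^m$ with probability at least $1-CH^{-c}$.*

*(b) Suppose that Assumptions 1 and 2 hold. If $m\le H-2$, then $0\in P\mathcal O_{C/H}(x)$ with probability at least $1-C/H$.*

*(c) If $x\ne0$ and $m\ge H+1$, then $P\mathcal O(x)$ has Lebesgue measure zero and almost surely does not contain $0$.*

Part (a) places no condition on the weights after the first layer. By (3), it makes $F_k$ constant whenever $f_k$ is symmetric and has a minimizer of this kind.

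For part (b), suppose that $N=o(H)$ clients have symmetric losses with minimizers satisfying the two assumptions. With high probability, permuted and slightly rescaled copies of these minimizers all project to $w=0$. They form a global solution of `lp-proj` for every $\lambda$ and $p$, even if the clients' tasks are unrelated.

### 4.3 Beyond the Threshold

Define

$$\Delta_\delta=\min_{y\in\mathcal O_\delta(x)}\frac{\|Py\|}{\sqrt{m/d}\,\|y\|}.$$

For a fixed $y$, the ratio is close to $1$. Thus $\Delta_\delta^2$ is the fraction of the square penalty at $w=0$ that survives the symmetries.

**Theorem 9** *Suppose that Assumptions 1 and 2 hold and $H\to\infty$. The following statements hold in probability.*

*(a) If $m-H\to\infty$ and $m=o(H\log H)$, then*

$$\Delta_1=H^{-(1+o(1))H/(m-H)}.$$

*(b) Suppose that $(H\log H)/m\to R\in(0,\infty)$ and $h_{L+1}=o(H)$. Suppose also that the largest and smallest row norms of $A_1,\dots,A_L$ have ratio tending to $1$. Then $\Delta_0^2$ and $\Delta_1^2$ converge to the unique $D\in(0,1)$ with*

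$$D-1-\log D=2R.$$

*(c) If $m/(H\log H)\to\infty$, then $\Delta_1\to1$.*

For example, at $m=2H$ only a fraction $H^{-2+o(1)}$ survives. The next result shows that, for many sufficiently different clients, optimizing over $w$ changes little.

**Proposition 10** *Fix $N\ge2$, and let $x_1,\dots,x_N$ satisfy Assumption 1. Suppose that $\|\sum_ka_ky_k\|\ge\kappa\sqrt H\|a\|$ whenever $y_k\in\mathcal O_1(x_k)$ and $\sum_ka_k=0$. If $m'=(1-1/N)m>H$ and $m=o(H\log H)$, then with probability tending to one,*

$$\min_{w}\ \min_{y_k\in\mathcal O_1(x_k)}\ \max_k\frac{\|w-Py_k\|}{\sqrt{mH/d}}\ge H^{-(1+o(1))H/(m'-H)}.$$

## 5. Implications for the Published Experiments

Corollary 4 is non-asymptotic, so it applies to the architectures in Appendix C of Han et al. (2024). For CIFAR we count only the dense layers. The convolutional parameters stay fixed and join the bounded remainder in the proof of Lemma 2.

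| Data set | $d$ | $H$ | $m$ | $q(H,m)$ |
|---|---|---|---|---|
| MNIST | 79,510 | 100 | 50 | $1/2$ |
| EMNIST | 94,862 | 200 | 80 | $>0.997$ |
| CIFAR | 62,006 | 204 | 60 | $>1-10^{-7}$ |

Table 1: Lower bounds on the probability that a given client's $F_k$ is constant, for any data and without weight decay.

These bounds concern the objective, not the iterates. On EMNIST, Han et al. report accuracy $0.907$ for `lp-proj` against $0.857$ for local training, with almost no change for $40\le m\le200$. Our results suggest looking for the source of this gain in the optimization path. We have not tested this explanation.

## 6. Extension to General Networks

Weight decay breaks the rescaling symmetry, as do activations such as $\tanh$. Trained networks may also have a few large singular values, which violate Assumption 2. Permutations remain available in all these cases, and they alone can approach any global model of typical size.

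**Theorem 11** *Suppose that Assumption 1 holds, $m/\log H\to\infty$ and $m=o(H\log H)$. Fix $\eta\in(0,1)$ and $B\ge1$, and let $w$ be a fixed vector with $\|w\|\le B\sqrt{m/d}\,\|x\|$. For large $H$, with probability at least $1-e^{-c_{\eta,B}m}$,*

$$H^{-(1+\eta)H/m}\le\min_{y\in\mathcal O_0(x)}\frac{\|w-Py\|}{\sqrt{m/d}\,\|x\|}\le H^{-(1-\eta)H/m}.$$

Hence, for $p=2$ and any permutation-invariant loss,

$$F_k(w)\le f_k(x)+\frac{\lambda m\|x\|^2}{2d}\,H^{-2(1-\eta)H/m}.$$

The failure probability is small enough to cover exponentially many clients at once.

## 7. Conclusion

A fixed random projection cannot rule out a ReLU network of the kind studied here until its dimension reaches about $H$. Its penalty is a vanishing fraction of the nominal one until the dimension is of order $H\log H$. These thresholds are sharp for the effect of symmetry. A loss with further minimizers can only weaken the penalty more.

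We have not decided the cases $m=H-1$ and $m=H$, or the exact threshold without a spectral norm bound on the first layer. The permutations are found non-constructively, and it remains open how much of this freedom gradient methods use.

## Appendix A. Proofs for Section 4

### A.1 Some Useful Results

**Proposition 12 (Wendel, 1962)** *The nonnegative combinations of $H$ independent standard Gaussian vectors in $\mathbb R^m$ fill $\mathbb R^m$ with probability $q(H,m)$.*

We also use the following standard facts, where $Z$ is a standard Gaussian vector in $\mathbb R^n$.

- A $1$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.
- Translating a convex set that is symmetric about the origin does not increase its Gaussian measure (Anderson, 1955).
- For $0<u<1$, $\mathbb P(\|Z\|^2\le un)\le e^{-nI(u)}$, where $I(u)=(u-1-\log u)/2$. For fixed $u$, the probability equals $e^{-n(I(u)+o(1))}$.
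- For $n\le m$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

For standard Gaussian vectors $Z,Z'\in\mathbb R^n$ that are jointly Gaussian with cross-covariance $\rho I_n$, set

$$Q(\rho)=\frac{\mathbb P(Z\in\Omega,\ Z'\in\Omega')}{\gamma(\Omega)\gamma(\Omega')}.$$

**Lemma 13** *We always have $Q(\rho)\le1/\gamma(\Omega)$. If both sets lie in the centered ball of radius $a$, then $Q(\rho)\le(1-\rho^2)^{-n/2}e^{|\rho|a^2}$. If $\Omega'$ is convex and symmetric about the origin, then $Q(\rho)\le(1-\rho^2)^{-n/2}$.*

**Proof** The first bound is immediate. For the second, the joint density divided by the product density is

$$(1-\rho^2)^{-n/2}\exp\left(\frac{2\rho\langle z,z'\rangle-\rho^2(\|z\|^2+\|z'\|^2)}{2(1-\rho^2)}\right),$$

and the exponent is at most $|\rho|(\|z\|^2+\|z'\|^2)/2$. For the third, Anderson's inequality and a change of variables give

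$$\mathbb P(Z'\in\Omega'\mid Z)\le\gamma\big(\Omega'/\sqrt{1-\rho^2}\big)\le(1-\rho^2)^{-n/2}\gamma(\Omega').\qquad\blacksquare$$

The next lemma is a version of the classical energy bound for hitting probabilities.

**Lemma 14** *Let $\mu$ be a probability measure on a compact subset $T$ of the unit sphere. Let $\Gamma',\Gamma''$ be independent standard Gaussian matrices with $r$ and $n$ rows. Let $\Omega=\Omega'\subset\mathbb R^n$ be compact with positive measure. Then*

$$\mathbb P(\exists z\in T:\Gamma'z=0,\ \Gamma''z\in\Omega)\ge1/\mathcal I,\qquad\mathcal I=\mathbb E\big[(1-\rho^2)^{-r/2}Q(\rho)\big],$$

*where $\rho$ is the inner product of two independent samples from $\mu$.*

**Proof** Assume $\mathcal I<\infty$, and call the event $E$. For $\theta>0$, put

$$Y_\theta=\frac{(1+\theta)^{r/2}}{\gamma(\Omega)}\int e^{-\theta\|\Gamma'z\|^2/2}\,\mathbf 1\{\Gamma''z\in\Omega\}\,d\mu(z).$$

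For standard normal variables $g,g'$ with correlation $\rho$,

$$\mathbb Ee^{-\theta(g^2+g'^2)/2}=\big((1+\theta)^2-\theta^2\rho^2\big)^{-1/2}.\tag{6}$$

Thus $\mathbb EY_\theta=1$ and $\mathbb EY_\theta^2\le\mathcal I$.

Outside $E$, the function $\|\Gamma'z\|$ is bounded away from zero on the compact set $\{z\in T:\Gamma''z\in\Omega\}$. So $Y_\theta\to0$ there as $\theta\to\infty$. Uniform integrability gives $\mathbb E[Y_\theta;E]\to1$, and Cauchy–Schwarz gives $1\le\mathcal I\,\mathbb P(E)$. ∎

### A.2 Proof of Theorem 3 and Corollary 4

The vectors $u_v$ are nonzero and have disjoint supports. Hence the $\Gamma u_v/\|u_v\|$ are independent standard Gaussian vectors. With probability $q(H,m)$, their nonnegative combinations fill $\mathbb R^m$. In that case they span $\mathbb R^m$, and $-\sum_vPu_v$ is such a combination. This gives a relation with positive coefficients, and Lemma 2 proves the theorem.

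For the corollary, continuity provides a minimizing sequence $x^{(j)}$ with nonzero hidden biases. By the reverse Fatou lemma, with probability at least $q(H,m)$ we have $P\mathcal O(x^{(j)})=\mathbb R^m$ for infinitely many $j$. Now apply (3). ∎

### A.3 Proof of Proposition 7 and Theorem 8

**Proof of Proposition 7** Apply Lemma 14 to the law of $y/\|y\|$, so that $\mathcal I=\mathbb E[\tau^{-r}Q(\rho)]$. Write $M(t)=C^HH^{-H+Ct^2H}$ for the prefactor in (5). Choose $t_0\in(0,1)$ with $Ct_0^2\le\eta/2$.

On $\{\tau>t_0\}$, Lemma 13 bounds the integrand by

$$\tau^{-m}e^{\beta H|\rho|}\le\exp\big(m\rho^2/(2t_0^2)+\beta H|\rho|\big).$$

By Lemma 6 with $u=1$, this region contributes at most $1+C_\eta(m/H^2+\beta)$.

For $0<t_1\le t_0$ and $1\le r\le H-2$, inequality (5) gives

$$\mathbb E[\tau^{-r};\tau\le t_1]\le M(t_1)\int_0^\infty rt^{-r-1}\min\{1,t/\delta\}^{H-1}dt\le HM(t_1)\delta^{-r}.\tag{7}$$

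The final bound also holds for $r=0$. Take $t_1=t_0$ and $\delta=\delta_0$, and use $Q\le1/\gamma(\Omega)$. The region $\{\tau\le t_0\}$ then contributes at most $C^HH^{-\eta H/2}\le e^{-H}$. This proves the first claim.

If $n=0$, then $Q=1$. Take $\eta=1/2$, $\delta=C_0/H$ and $t_1=(\log H)^{-1/2}$. Now (7) is at most $H(C/C_0)^H$, which is below $e^{-H}/2$ for a large constant $C_0$. The range $t_1<\tau\le t_0$ contributes at most $(\log H)^{H/2}M(t_0)\le e^{-H}/2$. The estimate for $\tau>t_0$ is unchanged. ∎

**Proof of Theorem 8** In (a) and (b) we may assume that $H$ is large. Part (b) is the case $n=0$ of Proposition 7.

*Part (a).* Deleting rows preserves surjectivity, so take $m=H-2$. Put $n=H-h_1$ and $r=h_1-2$. Let $\Xi$ be the $m\times n$ matrix with columns $\Gamma u_v/\|u_v\|$, for the neurons $v$ after the first layer. It is standard Gaussian and independent of the first-layer columns of $\Gamma$.

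Since $n\le(1-\kappa)H$, the singular values of $\Xi$ lie in $[c\sqrt H,C\sqrt H]$ except with probability $2e^{-cH}$. Condition on such a $\Xi$. Rotate $\mathbb R^m$ so that its range is $\{0\}^r\times\mathbb R^n$, which we identify with $\mathbb R^n$. Set

$$\varepsilon=H^{-\kappa/4},\qquad\Omega=-\varepsilon H^{-1/2}\,\Xi\,[1,2]^n.$$

This set lies in the centered ball of radius $C\varepsilon\sqrt H$ and has volume at least $(c\varepsilon)^n$. Hence $\gamma(\Omega)\ge(c\varepsilon)^H\ge h_1^{-h_1/2}$. When $L=1$, we have $n=0$ and this construction is not needed.

Apply Proposition 7 to the one-hidden-layer network $(A_1,0)$, with $\eta=1/2$ and $\beta=C\varepsilon^2$. Except with probability $CH^{-c}$, it gives a permuted and rescaled first layer $y$ with $\Gamma y/\|y\|\in\{0\}^r\times\Omega$.

Apply the same first-layer permutation to $x$, which leaves the later biases unchanged. For this network, the inclusion above is a relation $\sum_vt_v^*\Gamma u_v=0$ with every $t_v^*>0$. Almost surely these $H$ vectors span $\mathbb R^m$ for every permutation. Lemma 2 completes the proof.

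*Part (c).* The set $P\mathcal O(x)$ is a finite union of smooth images of $\mathbb R^H$, so it is null. Next fix $\pi$, a compact cube of values of $s$, and a bound on $\|\Gamma\|_{\rm op}$. The map $s\mapsto\Gamma x_{\pi,s}/\|x_{\pi,s}\|$ is then Lipschitz. A zero of it forces one of $O(\zeta^{-H})$ grid points to have an image of norm $O(\zeta)$. This has probability $O(\zeta^{m-H})$, which tends to zero with $\zeta$. A countable union finishes the proof. ∎

### A.4 Proof of Theorem 9 and Proposition 10

**Discretization.** Label each parameter by the neuron it enters and the neuron it leaves. Use the label $0$ for inputs, outputs and the constant that feeds the biases. With $s_0=0$, we can write $\Gamma x_{\pi,s}=G_\pi(e^s,e^{-s})$ for a bilinear map $G_\pi:\mathbb R^{H+1}\times\mathbb R^{H+1}\to\mathbb R^m$.

At any pair of sign vectors, $G_\pi$ has law $\mathcal N(0,\|x\|^2I_m)$. Its norm on a product of cubes is maximized at a pair of vertices. For $m\ge H$, a union bound over at most $4^{H+1}H^H$ choices therefore gives, with probability at least $1-e^{-H}$,

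$$\|\Gamma x_{\pi,s}-\Gamma x_{\pi,s'}\|\le C\sqrt{m\log H}\,\|x\|\,\|s-s'\|_\infty$$

for all $\pi$ and all $s,s'\in[-1,1]^H$.

For $0<\varepsilon<1$, round $s$ to a grid of mesh $\varepsilon/\log H$. This changes $\Gamma y$ by $o(\varepsilon\sqrt m\,\|x\|)$ and $\|y\|$ by a factor $1+o(1)$. There are at most $H^{(1+o(1))H}\varepsilon^{-H}$ rounded networks.

**Lower bounds in Theorem 9.** For $\varepsilon$ bounded away from $1$, the union bound gives

$$\mathbb P(\Delta_1\le\varepsilon)\le e^{-H}+H^{(1+o(1))H}\varepsilon^{-H}e^{-mI((1+o(1))\varepsilon^2)}.$$

In (a), the last term is at most $H^{(1+o(1))H}C^m\varepsilon^{m-H}$. It tends to zero for $\varepsilon=H^{-(1+\eta)H/(m-H)}$ and any fixed $\eta>0$. In (b), it tends to zero for fixed $\varepsilon^2<D$, since then $I(\varepsilon^2)>R$. In (c), it tends to zero for every fixed $\varepsilon<1$. These bounds also apply to $\Delta_0\ge\Delta_1$.

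**Upper bounds in (a) and (c).** For (c), take $y=x$. For (a), fix $\eta\in(0,1/2)$ and apply Proposition 7 with

$$r=H-2,\qquad n=m-H+2,\qquad\varepsilon=H^{-(1-2\eta)H/n},\qquad\Omega=[-\varepsilon,\varepsilon]^n.$$

Here $\gamma(\Omega)\ge(\varepsilon/3)^n\ge H^{-(1-\eta)H}$ for large $H$. Thus $\Delta_1\le\varepsilon$ with probability tending to one. Finally, $n/(m-H)\to1$ and $\eta$ is arbitrary.

**Upper bound in (b).** Fix $u\in(D,1)$, so that $I(u)<R$. Use Lemma 14 with $\delta=0$, $r=0$, and $\Omega$ the centered ball of radius $\sqrt{um}$. It suffices to show that $\mathbb EQ(\rho)\le1+o(1)$.

Let $\rho_0=\min\{1/2,c_1R/2\}$. For $|\rho|\le\rho_0$, Lemma 13 gives $Q(\rho)\le e^{m\rho^2}$. By Lemma 6, this region contributes at most $1+o(1)$.

For the remaining region, put $a=2-|\rho|$, $v=1/u-1$ and $\theta=av/2$. Since $a(1+|\rho|)\ge2$ and $1\le a\le2$,

$$1+2\theta+\theta^2(1-\rho^2)\ge1+av+\tfrac12a(a-1)v^2\ge(1+v)^a.$$

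Markov's inequality and (6) yield $\mathbb P(Z,Z'\in\Omega)\le e^{\theta um}u^{am/2}=e^{-amI(u)}$. Therefore, uniformly in $\rho$,

$$Q(\rho)\le e^{m(|\rho|I(u)+o(1))}.\tag{8}$$

We next bound the tail of $\rho$. As $\mathcal S$ acts by isometries, we may take $y'=x$. The output layer contributes at most $K^2h_{L+1}=o(H)$ to $|\langle y,x\rangle|$. Each hidden neuron contributes an inner product of two rows, of absolute value at most $(1+o(1))\|x\|^2/H$. Call the neuron *matched* if this absolute value exceeds $1/\log H$. If $|\rho|\ge t$, then at least $(t-o(1))H$ neurons are matched.

Fix $\pi_{l-1}$ and a position $i$ in layer $l$. The squared contributions, summed over all possible values of $\pi_l(i)$, total at most $K^4$. So at most $K^4\log^2H$ values make $i$ matched. Choose the set of matched neurons, and then the permutations layer by layer. With (2), this gives, uniformly in $t\in[0,1]$,

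$$\mathbb P(|\rho|\ge t)\le\frac{2^H(K^4\log^2H)^HH^{(1-t+o(1))H}}{|\mathcal S|}\le e^{-m(tR-o(1))}.\tag{9}$$

Split $[\rho_0,1]$ into $H$ equal intervals. By (8) and (9), their total contribution is at most $He^{-m(\rho_0(R-I(u))-o(1))}$, which tends to zero. ∎

**Proof of Proposition 10** Suppose that the minimum is at most $\varepsilon$, and round each $y_k$ as above. Let $Y$ have the rounded networks as columns. Let the columns of $V\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of the vectors with zero sum. Multiplication by $V$ cancels $w$, so $\|\Gamma YV\|_F\le2\varepsilon\sqrt{NmH}$.

For fixed $Y$, the Gaussian vector $\Gamma YV$ has dimension $Nm'$ and covariance at least $\kappa^2H$ times the identity. The last inequality thus has probability at most $(C\varepsilon)^{Nm'}$. The union bound over $Y$ is

$$\big(H^{(1+o(1))H}C^{m'}\varepsilon^{m'-H}\big)^N.$$

It tends to zero for $\varepsilon=H^{-(1+\eta)H/(m'-H)}$ and any fixed $\eta>0$. ∎

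### A.5 Proof of Auxiliary Results

**Proof of Lemma 2** With $t=e^s$, write $x_{\mathrm{id},s}=\sum_vt_vu_v+\mathcal R(t)$. Each coordinate of $\mathcal R(t)$ is a constant multiple of $t_v/t_{v'}$, of $1/t_{v'}$, or of $1$. Hence $\|P\mathcal R(t)\|\le b$ on all the boxes $\{Tt^*/2\le t\le2Tt^*\}$ with $T\ge1$, for a single number $b$.

Let $J$ have columns $Pu_v$, and let $J^+$ be a right inverse of $J$. Given $w$, choose $T$ so large that $t(\xi)=Tt^*+J^+\xi$ lies in the box whenever $\|\xi\|\le\|w\|+b$. The continuous map $\xi\mapsto w-P\mathcal R(t(\xi))$ sends this ball into itself. By Brouwer's theorem it has a fixed point. At that point, $Px_{\mathrm{id},s}=\xi+P\mathcal R(t(\xi))=w$. ∎

**Proof of Lemma 5** Choose $\delta_0$ with $K(e^{2\delta_0}-1)\le\kappa/4$. Condition on $M_1,\dots,M_{l-1}$, and let $b_j$ be the rows of $A_l\operatorname{diag}(M_{l-1}^{-1},1)$. Then $\|b_j\|\ge\kappa/2$, and the segments $\{e^\sigma b_j:|\sigma|\le\delta\}$ are at mutual distance at least $\kappa/2$.

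Put $\theta=t^{-2}+32\kappa^{-2}\log H$, and let $\sigma$ be uniform on $[-\delta,\delta]$. For any vector $\zeta$, integration along a segment gives

$$\mathbb Ee^{-\theta\|e^\sigma b_j-\zeta\|^2/2}\le C\min\{1,t/\delta\}.$$

All segments except at most one are at distance at least $\kappa/4$ from $\zeta$. Since $He^{-\theta\kappa^2/32}\le1$, it follows that

$$\sum_j\mathbb Ee^{-\theta\|e^\sigma b_j-\zeta\|^2}\le2C\min\{1,t/\delta\}.$$

Let $y^{(l)},z^{(l)}$ denote the $l$th layers of $y,z$. Bound the sum over permutations by the sum over all assignments of rows to positions. This yields

$$\mathbb E\big[e^{-\theta\|y^{(l)}-z^{(l)}\|_F^2}\mid M_1,\dots,M_{l-1}\big]\le(C\min\{1,t/\delta\})^{h_l}/h_l!.$$

Apply this for $l=L,\dots,1$ and discard the output layer. Markov's inequality, (2) and $e^{\theta t^2H}=e^HH^{32\kappa^{-2}t^2H}$ give (4).

If $\tau\le t$, then $y$ is within $Ct\sqrt H$ of one of the points $\pm\|y\|y'/\|y'\|$. The norm $\|y\|$ ranges over an interval of length at most $C\delta\sqrt H$. So $y$ lies in one of $C(1+\delta/t)$ balls of radius $Ct\sqrt H$ determined by $y'$. Applying (4) to these balls gives (5). ∎

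**Proof of Lemma 6** For $l\le L$, the contribution of layer $l$ to $\langle y,y'\rangle$ has the form $\operatorname{tr}(\Pi_lG)$, where $G$ is independent of $\Pi_l$ and $\|G\|_{\rm op}\le C$. The output layer has the same form with $\Pi_L$, plus a bias term of size at most $K^2$.

The matrix $\mathbb E\Pi_l^{\otimes j}$ is the orthogonal projection onto the permutation-invariant tensors. Its rank is at most the number of partitions of a $j$-element set. That number is $\mathbb E\xi^j$ for $\xi\sim\operatorname{Poisson}(1)$. For even $j$, therefore,

$$\mathbb E\big[\operatorname{tr}(\Pi_lG)^j\mid G\big]=\operatorname{tr}\big(\mathbb E[\Pi_l^{\otimes j}]\,G^{\otimes j}\big)\le C^j\,\mathbb E\xi^j.$$

Put $X=H|\rho|$. Minkowski's inequality and $\|y\|\|y'\|\ge cH$ give $\mathbb EX^j\le C^j\mathbb E\xi^j$ for even $j$. Thus, for $\theta\ge0$,

$$\mathbb Ee^{\theta X}\le2\,\mathbb E\cosh(\theta X)\le2\exp(e^{C\theta}).$$

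Choosing $e^{C\theta}=t\ge1$ gives $\mathbb P(X\ge t)\le2e^{t-(t\log t)/C}$. Hence $\mathbb Ee^{2c_1X\log(1+X)}\le C$ for a small constant $c_1$.

On $\{X\le uH\}$, concavity of the logarithm and the hypothesis on $b$ give $b\rho^2\le c_1X\log(1+X)$. Using $e^v\le1+ve^v$, we bound the required expectation by

$$1+(b/H^2+\beta)\,\mathbb E\big[(X^2+X)e^{X+c_1X\log(1+X)}\big]\le1+C(b/H^2+\beta).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 11

Without Assumption 2, typical overlaps need not be small. We split $\Gamma$ into independent pieces of decreasing size and tilt the measure on the orbit before using each piece. The tilt is related to entropy-efficient measure decompositions (Eldan, 2020). The idea of boosting a weak second moment bound by concentration is from Frieze (1990).

Let $\mu$ be the law of $x_{\pi,0}/\|x\|$, with finite support $T$. Fix $\eta\in(0,1/4)$, and put

$$S=(1-\eta)H\log H,\qquad\theta=\eta H\log H.$$

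By (4), there is a fixed $t\in(0,1)$ such that every ball of radius $t$ has $\mu$-mass at most $e^{-S}$ for large $H$. For $U\subset T$, define the potential

$$\Phi(U)=\max_{a\in\mathbb R^d}\Big\{\log\int_Ue^{\theta\langle a,z\rangle}d\mu(z)-\frac\theta2\|a\|^2\Big\}.$$

Then $\Phi(T)\ge0$ and $\Phi(\emptyset)=-\infty$.

### B.1 One Refinement Step

**Lemma 15** *Fix $\varepsilon\in(0,1/2)$. Suppose that $\Phi(U)\ge\theta-S$, and let the fixed vectors $w_z$ satisfy $\|w_z\|\le2B\sqrt m$ for $z\in U$. Set*

$$U'=\{z\in U:\|\Gamma z-w_z\|\le\varepsilon\sqrt m\}.$$

*For large $H$, with probability at least $1-2e^{-\varepsilon^2m/32}$,*

$$\Phi(U')\ge\Phi(U)-m\log(C_2/\varepsilon),$$

*where $C_2\ge1$ depends only on $t$ and $B$.*

**Proof** Let $a$ attain $\Phi(U)$, and define the probability measure

$$d\nu=\mathbf 1_U\,e^{\theta\langle a,z\rangle-\theta\|a\|^2/2-\Phi(U)}\,d\mu.$$

Its density is at most $e^{\theta/2-\Phi(U)}$, so every ball of radius $t$ has $\nu$-mass at most $e^{-\theta/2}$. Comparing $a$ with $a+b/\theta$ in the definition of $\Phi$ gives

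$$\int e^{\langle b,z\rangle}d\nu(z)\le e^{\|b\|^2/(2\theta)}\qquad\text{for all }b\perp a.\tag{10}$$

Choose a unit vector $v$ with $a\in\mathbb Rv$, and let $z^\perp$ be the component of $z$ orthogonal to $v$. A unit vector with $\|z^\perp\|<t/2$ is within $t$ of $v$ or $-v$. Hence $V=\{z\in U:\|z^\perp\|\ge t/2\}$ has $\nu(V)\ge1/2$.

Condition on $\Gamma v$, which has norm at most $2\sqrt m$ except with probability $e^{-m/2}$. For $z\in V$, let $E_z$ be the event $\|\Gamma z-w_z\|\le\varepsilon\sqrt m/2$, and let $\alpha_z$ be its conditional probability.

The event $E_z$ places the standard Gaussian vector $\Gamma z^\perp/\|z^\perp\|$ in a ball of radius at least $\varepsilon\sqrt m/2$. That ball lies within distance $C_{t,B}\sqrt m$ of the origin. Thus $\alpha_z\ge\alpha:=(\varepsilon/C'_{t,B})^m$.

Let $\rho$ be the cosine of the angle between $z^\perp$ and $z'^\perp$, so that $|\rho|\le4|\langle z,z'^\perp\rangle|/t^2$. Use the first bound of Lemma 13 when $|\rho|\ge1/2$, and the second otherwise. We obtain

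$$\frac{\mathbb P(E_z\cap E_{z'})}{\alpha_z\alpha_{z'}}\le e^{C_3m|\langle z,z'^\perp\rangle|},$$

where $C_3$ depends only on $t$, $B$ and $\varepsilon$.

Put $Y=\int_V\mathbf 1_{E_z}\alpha_z^{-1}d\nu(z)$. Then $\mathbb EY\ge1/2$. Since $m=o(\theta)$, inequality (10) gives

$$\mathbb EY^2\le2e^{C_3^2m^2/(2\theta)}=e^{o(m)}.$$

By the Paley–Zygmund inequality, $\mathbb P(Y\ge1/4)\ge e^{-o(m)}$, uniformly in $U$ and the $w_z$.

Among matrices with the given value of $\Gamma v$, the Frobenius distance to $\{Y\ge1/4\}$ is $1$-Lipschitz. The lower tail bound shows that its mean is $o(\sqrt m)$. The upper tail bound then shows that it is below $\varepsilon\sqrt m/2$, except with probability $e^{-\varepsilon^2m/32}$.

In that case, take a matrix within this distance for which $Y\ge1/4$. Every $z$ whose event $E_z$ holds for that matrix belongs to $U'$. Hence $\nu(U')\ge\alpha/4$. Using the same $a$ in the definition of $\Phi(U')$ gives $\Phi(U')\ge\Phi(U)+\log\nu(U')$, which proves the lemma. ∎

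### B.2 Iteration

Put $\bar w=\sqrt d\,w/\|x\|$, so that $\|\bar w\|\le B\sqrt m$. Fix $\varepsilon\in(0,1/2)$ so small that $\log(1/\varepsilon)\ge(1-\eta)\log(C_2/\varepsilon)$. Let

$$J=\Big\lfloor\frac{S-\theta}{m\log(C_2/\varepsilon)}\Big\rfloor,\qquad\sigma_j=\varepsilon^j\sqrt{1-\varepsilon^2}.$$

We may write $\Gamma=\sum_{j=0}^{J-1}\sigma_j\Gamma_j+\varepsilon^J\Gamma_J$ with independent standard Gaussian matrices $\Gamma_j$. Define $U_0=T$ and

$$U_{j+1}=\Big\{z\in U_j:\Big\|\sum_{i\le j}\sigma_i\Gamma_iz-\bar w\Big\|\le\sigma_{j+1}\sqrt m\Big\}.$$

At step $j$, condition on the earlier matrices. Apply Lemma 15 to $\Gamma_j$, with $w_z=(\bar w-\sum_{i<j}\sigma_i\Gamma_iz)/\sigma_j$. These vectors have norm at most $2B\sqrt m$ on $U_j$. By induction, except with probability $2Je^{-\varepsilon^2m/32}$,

$$\Phi(U_j)\ge-jm\log(C_2/\varepsilon)\ge\theta-S\qquad(0\le j\le J).$$

In particular, $U_J$ is nonempty. Choose $z\in U_J$ before revealing $\Gamma_J$. Except with probability $e^{-m/2}$,

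$$\frac{\|\Gamma z-\bar w\|}{\sqrt m}\le3\varepsilon^J\le\frac3\varepsilon H^{-(1-\eta)(1-2\eta)H/m}\le H^{-(1-4\eta)H/m},$$

where the last step uses $m=o(H\log H)$. Since $\log J=O(\log H)=o(m)$, the total failure probability is exponentially small in $m$. Replacing $\eta$ by $\eta/4$ gives the upper bound.

For the lower bound, put $\zeta=H^{-(1+\eta)H/m}$. By Anderson's inequality, each $z\in T$ satisfies $\|\Gamma z-\bar w\|\le\zeta\sqrt m$ with probability at most $(\sqrt e\,\zeta)^m$. The union bound over $T$ is at most $e^{m/2}H^{-\eta H}\le e^{-m}$ for large $H$. ∎

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6, 1955.

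A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.

K. P. Costello. Balancing Gaussian vectors. *Israel Journal of Mathematics*, 172, 2009.

C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. In *NeurIPS*, 2020.

L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. In *ICML*, 2017.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

P. Fernandez, G. Couairon, T. Furon, and M. Douze. Functional invariants to watermark large transformers. In *ICASSP*, 2024.

A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

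Y. Han, X. Li, S. Lin, and Z. Zhang. A random projection approach to personalized federated learning: Enhancing communication efficiency, robustness, and fairness. *Journal of Machine Learning Research*, 25, 2024.

N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23, 1986.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

B. W. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. In *ICLR*, 2022.

T. Li, S. Hu, A. Beirami, and V. Smith. Ditto: Fair and robust federated learning through personalization. In *ICML*, 2021.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. In *COLT*, 2020.

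Y. Uchida, Y. Nagai, S. Sakazawa, and S. Satoh. Embedding watermarks into deep neural networks. In *ICMR*, 2017.

R. Venkataramanan, A. Joseph, and S. Tatikonda. Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, 60, 2014.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

K. Vu, P.-L. Poirion, and L. Liberti. Gaussian random projections for Euclidean membership problems. arXiv:1509.00630, 2015.

H. Wang, M. Yurochkin, Y. Sun, D. Papailiopoulos, and Y. Khazaeni. Federated learning with matched averaging. In *ICLR*, 2020.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

Y. Yan, X. Pan, M. Zhang, and M. Yang. Rethinking white-box watermarks on deep learning models under neural structural obfuscation. In *USENIX Security*, 2023.
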